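# Minimum Norm Interpolation Without Curvature: The Structural Error in an Arbitrary Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Kur, Abdalla, Bizeul and Yang bounded the structural error of the minimum-norm interpolator by the Gaussian complexity of the class when the norm is 2-uniformly convex. They conjectured that cotype 2 is enough. We show that the answer depends on the covariates. For Gaussian covariates with any covariance, their bound holds for *every* norm, up to an explicit dimension-free remainder. So does its refinement for uniformly smooth norms. For a mixture of two Gaussians, the conjecture is false: the structural error can stay bounded away from zero for a norm arbitrarily close to a Hilbert norm. The same construction shows that the original bound is sharp simultaneously in the Gaussian complexity, the $MM^*$ ratio and the convexity constant.

## 1. Introduction

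Overparameterized models can fit noisy data exactly and still predict well. The standard model of this phenomenon is the minimum-norm interpolator (MNI). In Hilbert spaces it has a closed form, and its risk is well understood (Bartlett et al., 2020). For other norms, risk bounds are available under Gaussian covariates (Koehler et al., 2021; Wang et al., 2022; Donhauser et al., 2022) and, under further conditions on the norm, for independent sub-Gaussian coordinates (Barzilai & Shamir, 2026).

Kur et al. (2024) split the risk into a *structural error* $T_1$, which is what remains after averaging the estimator over the noise, and a noise error $T_2$. The two can be of very different orders, so a bound on the total risk may say little about $T_1$. Their main result (Theorem 3.1 there) concerns norms that are 2-uniformly convex with constant $t$. Under regularity assumptions, it gives

$$T_1\lesssim \frac{R\,\mathcal G}{t},\qquad\text{and}\qquad T_1\lesssim \frac{s\,R^{2-p}\,\mathcal G^p}{t}\tag{1}$$

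if the norm is also $p$-uniformly smooth with constant $s$. Here $\mathcal G$ is the Gaussian complexity and $R$ is the $MM^*$ ratio. These bounds are empty for the $\ell_1$ and nuclear norms. The authors conjectured that cotype 2 can replace uniform convexity, and expected (1) to be sharp.

Kur & Bizeul (2026) obtain faster, localized rates for norms in isotropic or John's position, still under 2-uniform convexity, and they discuss the obstacles to cotype 2. For Gaussian covariates and norms in isotropic position, Kur & Pathak (2026) control the component of $T_1$ along the ground truth. Their Remark 3 indicates that the orthogonal component calls for more structure, such as uniform convexity or cotype 2.

In Theorem 3.1 we prove that, for Gaussian covariates, both bounds in (1) hold with the factor $1/t$ deleted. No convexity, cotype or position is assumed. The price is a remainder, which is $O(\sqrt{\log n/n})$ when $R$ is bounded and smaller when the risk is small. In Theorem 3.2 we show that some restriction on the covariates is necessary: in the setting of Kur et al. (2024), the cotype 2 conjecture fails, and the first bound in (1) is attained. Proposition 3.3 shows that our rate for arbitrary norms is also attained.

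## 2. Preliminaries

**Notation:** $C,c>0$ are absolute constants that may change from line to line, and $\lesssim,\gtrsim,\asymp$ hide such constants. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\mathbb P}$ for the $L_2(\mathbb P)$ norm. Throughout, $n$ exceeds an absolute constant and $\delta_n:=\sqrt{\log n/n}$.

### 2.1. Setting

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with unit ball $\mathcal F$ and dual norm $\|\cdot\|_*$. We identify $w$ with the function $\langle w,\cdot\rangle$. The matrix $X\in\mathbb R^{n\times d}$ has i.i.d. rows with law $\mathbb P$, the noise $\xi\sim N(0,I_n)$ is independent of $X$, and $w^*\in\mathcal F$. The MNI is

$$\widehat w:=\operatorname{argmin}\{\|w\|: Xw=Xw^*+\xi\}.$$

For Gaussian covariates it is almost surely unique, whatever the norm (see §A.1). As in earlier work, we measure the structural error on an event $\Omega$ determined by $X$:

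$$T_1^\Omega:=\mathbb E\big[\mathbb 1_\Omega\,\|\mathbb E_\xi\widehat w-w^*\|_{\mathbb P}^2\big].$$

When $\Omega$ is the whole space, this is the squared bias plus $\operatorname{Var}(\mathbb E[\widehat w\mid X])$.

### 2.2. Geometric parameters

The set $\mathcal F_n:=X\mathcal F$ is the unit ball of the norm $N(y):=\min\{\|w\|:Xw=y\}$. Put

$$M(\mathcal F_n):=\mathbb E_\xi N(\xi),\qquad M^*(\mathcal F_n):=\mathbb E_\xi\|X^\top\xi\|_*,$$

$$M:=\mathbb E M(\mathcal F_n),\qquad \mathcal G:=\mathbb E M^*(\mathcal F_n)/n,\qquad R:=M\mathcal G.$$

Duality gives $|\xi|^2\le N(\xi)\|X^\top\xi\|_*$. By Cauchy–Schwarz, $R\ge(\mathbb E|\xi|)^2/n\ge1/2$.

### 2.3. Curvature notions

A norm is $UC(2)$ with constant $t$, or $US(p)$ with constant $s$, if for all $v,w$ it satisfies, respectively,

$$\frac{\|v+w\|^2+\|v-w\|^2}{2}\ge\|v\|^2+t\|w\|^2,\qquad \frac{\|v+w\|^p+\|v-w\|^p}{2}\le\|v\|^p+s\|w\|^p.$$

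Necessarily $s\ge1$. We allow $p\in[1,2]$, and **every norm is $US(1)$ with $s=1$**.

A norm has cotype 2 with constant $c_0$ if $\mathbb E\|\sum_i g_iw_i\|^2\ge c_0^2\sum_i\|w_i\|^2$ for all finite families $(w_i)$, where the $g_i$ are i.i.d. standard Gaussians. A norm within a factor $1+\varepsilon$ of a Hilbert norm has cotype 2 with constant $(1+\varepsilon)^{-1}$.

### 2.4. Assumptions

The bounds (1) were proved under the following conditions. Our upper bound does not require them, and our counterexample satisfies all four.

- **(A1)** $\|w^*\|_{\mathbb P}\asymp\|w^*\|\asymp1$, and $|\langle w^*,x\rangle|\lesssim\log n$ off a set of measure $n^{-2}$.
- **(A2)** With probability at least $1-n^{-2}$, $c_1\le N(Xw^*)\le c_2N(\xi)$, where $c_1,c_2\in(0,1)$ are absolute.
- **(A3)** $\mathbb P(|\langle w,x\rangle|\ge c\|w\|_{\mathbb P})\ge c$ for all $w$.
- **(A4)** With probability at least $1-n^{-2}$, each of $M(\mathcal F_n)$, $M^*(\mathcal F_n)$ and $\sup_{f\in\mathcal F}\int f\,d(\mathbb P_n-\mathbb P)$ is comparable to its expectation. Here $\mathbb P_n$ is the empirical measure.

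## 3. Main Results

### 3.1. Upper bound on the structural error in every norm

Define the size of the total error and the remainder by

$$r_\Omega:=\big(\mathbb E\,\mathbb 1_\Omega\|\widehat w-w^*\|_{\mathbb P}^5\big)^{1/5},\qquad \Delta(r):=(r+r^5)\,\delta_n+\delta_n^2 .$$

**Theorem 3.1.** *Let $\mathbb P=N(0,\Sigma)$ with $\Sigma$ invertible, and let $d\ge n+2$. Let $\|\cdot\|$ be any norm with $M\le n^2$, and let $p\in[1,2]$ and $s$ be such that it is $US(p)$ with constant $s$.*

*(i) Suppose that $R\mathcal G\le1$. For every $L\ge1$ there is an event $\Omega$, determined by $X$, with $\Pr(\Omega)\ge\Pr(M(\mathcal F_n)\le LM)-e^{-n/32}$, such that $r_\Omega\le C(L)R$ and*

$$T_1^\Omega\le C(L)\,s\,R^{2-p}\mathcal G^p+C\Delta(r_\Omega).$$

*In particular, every norm satisfies $T_1^\Omega\le C(L)R\mathcal G+C\Delta(r_\Omega)$.*

*(ii) For every event $\Omega$ determined by $X$, including the whole space,*

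$$T_1^\Omega\lesssim s\,(1+r_\Omega^2)\,\mathcal G^p+\Delta(r_\Omega).$$

Under (A4), part (i) applies with a constant $L$ and $\Pr(\Omega)\ge1-2n^{-2}$. The condition $M\le n^2$ is a normalization, since scaling the norm down changes neither $\widehat w$ nor $R$. Under (A1) it is automatic in (i), because then $\mathcal G\gtrsim n^{-1/2}$ and $M\mathcal G^2\le1$. Part (ii) removes the $MM^*$ ratio as well whenever $r_\Omega$ is bounded.

**Example 1 (Basis pursuit).** Take $\Sigma=I$, the $\ell_1$ norm and $n^2\le d\le e^{cn}$. Then $\mathcal G\asymp\sqrt{\log d/n}$. By Gluskin (1988), $M(\mathcal F_n)\lesssim\sqrt{n/\log d}$ with high probability and in expectation, so $R\asymp1$. Hence $T_1^\Omega\lesssim\sqrt{\log d/n}$ for every $\|w^*\|_1\le1$, sparse or not. By comparison, the total risk is of order $1/\log(d/n)$ already for sparse $w^*$ (Wang et al., 2022).

**Example 2 (Nuclear norm).** Take $\Sigma=I$ on $k\times k$ matrices, with $Ck\le n\le k^2/2$. Then $\mathcal G\asymp\sqrt{k/n}$. The least Frobenius-norm interpolator gives $M(\mathcal F_n)\lesssim\sqrt{n/k}$ with high probability and in expectation. Hence $T_1^\Omega\lesssim\sqrt{k/n}$.

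### 3.2. Lower bounds on the structural error

**Theorem 3.2.** *There is an absolute constant $C_0$ with the following property. Let $\varepsilon,t\in(0,1]$, $g\ge\delta_n$ and $C_0/\sqrt\varepsilon\le\varrho\le1/g$. There exist a norm, a vector $w^*\in\mathcal F$ and an equal mixture $\mathbb P$ of two centered Gaussians such that:*

1. *(A1)–(A4) hold with absolute constants, $\mathcal G\asymp g$ and $R\asymp\varrho$;*
2. *the norm is within a factor $1+2\varepsilon$ of a Hilbert norm, and it is $UC(2)$ with constant $t/10$;*
3. *for every $\Omega$ with $\Pr(\Omega)\ge1/2$,*

$$T_1^\Omega\gtrsim\min\Big\{1,\ \frac{\varepsilon R\mathcal G}{t}\Big\}.$$

With $\varepsilon=1$, this matches the first bound in (1) in all three parameters.

To refute the conjecture, fix any $\varepsilon$ and take $\varrho=C_0/\sqrt\varepsilon$, $g=\delta_n$ and $t=\varepsilon\varrho g$. The cotype 2 constant is at least $(1+2\varepsilon)^{-1}$, the ratio $R$ stays bounded, and $\mathcal G\to0$. Nevertheless $T_1^\Omega\gtrsim1$.

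**Proposition 3.3.** *For every $\delta_n\le g\le c$ there exist a norm and $w^*\in\mathcal F$ such that, under standard Gaussian covariates, $\mathcal G\asymp g$, $R\asymp1$, and $T_1^\Omega\gtrsim\mathcal G$ whenever $\Pr(\Omega)\ge1/2$.*

Thus, for Gaussian covariates, bounded $R$ and $\delta_n\le\mathcal G\le c$, the worst structural error over all norms is of order exactly $\mathcal G$.

## 4. Discussion

### 4.1. On the role of the covariate distribution

We describe the proof informally. Fit the same design twice with independent noise, and call the errors $u_1,u_2$. Then $T_1=\mathbb Eq$, where $q=\langle u_1,u_2\rangle$. For a Gaussian design, the two errors behave like proximal maps of two Gaussian vectors with correlation $q/(1+r^2)$, where $r\approx|u_j|$. Therefore

$$q\ \lessapprox\ (\text{bias of the proximal map})^2+\frac{r^2}{1+r^2}\,q .$$

A proximal map minimizes the norm plus a quadratic term. That quadratic term supplies the curvature which $UC(2)$ supplied in (1).

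In the mixture of Theorem 3.2, the norm needed to fit one subpopulation leaves slack on the other. There the fit can move far from $w^*$ at almost no cost.

Describing two estimators through correlated Gaussian denoising problems is a known idea (Celentano & Montanari, 2021; Bellec & Koriyama, 2024). Asgari et al. (2025) apply the Kac–Rice formula to convex empirical risk minimization with several outputs. Matrix versions of Gordon's inequality appear in arXiv:2612.20278 and arXiv:2612.44434. We need accuracy $\delta_n$ with no dependence on curvature, and we derive it directly from the Kac–Rice formula. Step IV in §A.3 adapts the pairing of $\xi$ with $-\xi$ from Kur et al. (2024).

### 4.2. On the remainder

Assume (A1), so that $\mathcal G\gtrsim n^{-1/2}$. Then $\Delta(r_\Omega)\lesssim\mathcal G$ in each of two cases:

- $r_\Omega^2\lesssim1/\log n$;
- $r_\Omega\lesssim1$ and $\mathcal G\gtrsim\delta_n$.

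In both cases $T_1^\Omega\lesssim\mathcal G$ for every norm. For bounded $R$, the loss is never more than a factor $\sqrt{\log n}$.

The remainder can dominate when $p>1$ or when the risk is large. In particular, we do not recover the localized rates that Kur & Bizeul (2026) prove under their stronger assumptions on the norm.

## 5. Conclusions

For general covariates, the dependence of (1) on uniform convexity is unavoidable, and even closeness to a Hilbert norm cannot replace it. For Gaussian covariates, curvature is unnecessary up to the remainder $\Delta$. We leave open whether $\Delta$ can be removed, and whether Theorem 3.1 extends to covariates with independent sub-Gaussian coordinates.

## References

Asgari, K., Montanari, A., and Saeed, B. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953, 2025.

Azaïs, J.-M. and Wschebor, M. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

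Bartlett, P. L., Long, P. M., Lugosi, G., and Tsigler, A. Benign overfitting in linear regression. *PNAS*, 117(48), 2020.

Barzilai, D. and Shamir, O. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.

Bellec, P. C. and Koriyama, T. Asymptotics of resampling without replacement in robust and logistic regression. Preprint, 2024.

Celentano, M. and Montanari, A. CAD: Debiasing the Lasso with inaccurate covariate model. Preprint, 2021.

Donhauser, K., Ruggeri, N., Stojanovic, S., and Yang, F. Fast rates for noisy interpolation require rethinking the effects of inductive bias. arXiv:2203.03597, 2022.

Gluskin, E. D. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mat. Sbornik*, 136, 1988.

Gordon, Y. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *GAFA Seminar 1986–87*, 1988.

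Koehler, F., Zhou, L., Sutherland, D. J., and Srebro, N. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. *NeurIPS*, 2021.

Kur, G., Abdalla, P., Bizeul, P., and Yang, F. Minimum norm interpolation meets the local theory of Banach spaces. *ICML*, PMLR 235, 2024.

Kur, G. and Bizeul, P. Minimum norm interpolation via the local theory of Banach spaces: The role of 2-uniform convexity. arXiv:2603.28956, 2026.

Kur, G. and Pathak, R. Minimum norm interpolation via the local theory of Banach spaces: The role of Gaussianity. arXiv:2607.07694, 2026.

Wang, G., Donhauser, K., and Yang, F. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. *AISTATS*, 2022.

*A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures.* arXiv:2612.20278.

*A convex Gaussian min-max theorem for matrix variables.* arXiv:2612.44434.

## A. Proof of Theorem 3.1

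A linear change of variables reduces the theorem to $\Sigma=I$, so that $\|\cdot\|_{\mathbb P}=|\cdot|$. We use Gaussian concentration, the equivalence of Gaussian moments of a norm (Kahane's inequality), and the following two results.

**Gordon's theorem** (Gordon, 1988). Let $S$ be a subset of the unit sphere with Gaussian width $\omega(S)$. With probability at least $1-e^{-a^2/2}$, we have $\inf_{u\in S}|Xu|\ge\mathbb E|\xi|-\omega(S)-a$.

**The Kac–Rice formula** (Azaïs & Wschebor, 2009, Thm. 6.2). Let $F$ be an $\mathbb R^m$-valued Gaussian field with $C^1$ paths on an open subset of $\mathbb R^m$. Suppose that each $F(z)$ has a density $\varphi_z$, and that almost surely $F$ has no degenerate zero. Then the expected number of zeros in a Borel set $B$ is

$$\int_B\mathbb E\big[|\det F'(z)|\ \big|\ F(z)=0\big]\,\varphi_z(0)\,dz.$$

### A.1. Reduction to two noise vectors

We first check uniqueness. The function $\phi(X,y)=\min\{\|w\|:Xw=y\}$ is locally Lipschitz where $X$ has full rank, so it is differentiable almost everywhere. Any minimizer $w$ satisfies $\phi(X+E,y+Ew)\le\phi(X,y)$ for all small $E$. At a point of differentiability, this gives $\nabla_X\phi=-(\nabla_y\phi)w^\top$. The identity determines $w$, because $\langle\nabla_y\phi,y\rangle=\phi>0$ for $y\neq0$. Since $(X,Xw^*+\xi)$ has a density, the MNI is almost surely unique.

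Let $\xi_1,\xi_2$ be independent noise vectors, and let $u_j=\widehat w(X,\xi_j)-w^*$. Thus $Xu_j=\xi_j$. Put

$$q=\langle u_1,u_2\rangle,\quad N_j=N(\xi_j),\quad V_j=1+|u_j|^2,\quad r=\max_j|u_j|,\quad V=1+r^2,$$

$$\Theta=\big((1+N_1)(1+N_2)\big)^{-p/2}+\mathbb 1\{\min_jN_j<10\}.$$

**Proposition A.1.** *Let $d\ge n+2$, let the norm be $US(p)$ with constant $s$, and let $\|w^*\|\le1$. With probability at least $1-C/n$, either $\max_jN_j>n^3$ or*

$$q\le Cs\sqrt{V_1V_2}\,\Theta+C\Delta(r).\tag{2}$$

*Proof of Theorem 3.1, given Proposition A.1.* We may assume $r_\Omega<\infty$. By conditional independence, $T_1^\Omega=\mathbb E\,\mathbb 1_\Omega q$. Since $M\le n^2$, Markov's inequality shows that (2) fails with probability at most $C/n$. By Cauchy–Schwarz, that event contributes at most $Cr_\Omega^2/\sqrt n\lesssim\Delta(r_\Omega)$. Hence

$$T_1^\Omega\lesssim s\,\mathbb E\big[\mathbb 1_\Omega\sqrt{V_1V_2}\,\Theta\big]+\Delta(r_\Omega).\tag{3}$$

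The vector $h=X^\top\xi/|\xi|$ is standard Gaussian and independent of $\xi$. So $\omega:=\mathbb E\|h\|_*\asymp\sqrt n\,\mathcal G$. By duality, $1/N(\xi)\le\|h\|_*/|\xi|$, and Kahane's inequality gives

$$\|1/N_j\|_{L_8}\lesssim\mathcal G.\tag{4}$$

Since $\Theta\lesssim N_1^{-p}+N_2^{-p}$, part (ii) follows from (3), (4) and Cauchy–Schwarz.

For (i), the set $\{|u|=1,\ \|u\|\le\sqrt n/(4\omega)\}$ has width at most $\sqrt n/4$. By Gordon's theorem, with probability at least $1-e^{-n/32}$,

$$|u|\le4n^{-1/2}\max\{|Xu|,\ \omega\|u\|\}\quad\text{for all }u.$$

Let $\Omega$ be the intersection of this event with $\{M(\mathcal F_n)\le LM\}$. We have $\|u_j\|\le N_j+2$ and $\mathcal G\le2R\mathcal G\le2$. So, with $\zeta_j=1+|\xi_j|/\sqrt n$,

$$\sqrt{V_j}\lesssim\zeta_j+\mathcal GN_j\quad\text{on }\Omega .$$

Kahane's inequality, applied conditionally on $X$, gives $\|\mathbb 1_\Omega N_j\|_{L_5}\lesssim LM$. Thus $r_\Omega\lesssim LR$.

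By the AM–GM inequality, Hölder's inequality and (4), the first summand of $\Theta$ contributes to the expectation in (3) at most

$$\mathbb E\,\mathbb 1_\Omega V_1N_1^{-p}\lesssim\mathbb E\,\mathbb 1_\Omega(\zeta_1/N_1+\mathcal G)^2N_1^{2-p}\le C(L)\,\mathcal G^2M^{2-p}=C(L)R^{2-p}\mathcal G^p .$$

On $\Omega\cap\{N_1<10\}$ we have $\sqrt{V_1}\lesssim\zeta_1\lesssim\zeta_1N_1^{1-2p}$. So the second summand contributes at most

$$C(L)\,\mathcal G^{2p-1}R=C(L)R^{2-p}\mathcal G^p(R\mathcal G)^{p-1}\le C(L)R^{2-p}\mathcal G^p.\qquad\square$$

### A.2. Preliminaries: a density estimate

In this subsection $k\in\{1,2\}$ and $n<d\le n^4$. We write $e_m(H)$ for the $m$-th elementary symmetric function of the eigenvalues of $H$.

**Lemma A.2.** *Let $H_1,\dots,H_k$ be positive definite $d\times d$ matrices, let $H=\operatorname{diag}(H_1,\dots,H_k)$, and let $K$ be a positive definite $k\times k$ matrix. Then*

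$$(\det K)^n\prod_je_{d-n}(H_j)\le\det(H+K\otimes I_d).$$

*Proof.* For $k=1$, the left side is one term in the expansion of the right side in powers of $K$.

For $k=2$, divide $H_j$ by $K_{jj}$ and $K_{ij}$ by $\sqrt{K_{ii}K_{jj}}$. Both sides are divided by $(K_{11}K_{22})^d$, so we may assume that $K$ has unit diagonal and off-diagonal entry $b$. With $S_j=|b|(H_j+I)^{-1}$, the right side equals

$$\det(H_1+I)\det(H_2+I)\det(I-S_1S_2).$$

Hölder's inequality for Schatten norms gives $\operatorname{tr}(S_1S_2)^m\le\frac12(\operatorname{tr}S_1^{2m}+\operatorname{tr}S_2^{2m})$. Summing with weights $1/m$ yields Hua's inequality, $\det(I-S_1S_2)\ge\prod_j\det(I-S_j^2)^{1/2}$. So the right side is at least

$$\prod_j\det\big((H_j+I)^2-b^2I\big)^{1/2}\ge\prod_j\det\big(H_j+\sqrt{1-b^2}\,I\big).$$

Now apply the case $k=1$ to each factor. $\square$

Let $J_1,\dots,J_k$ be smooth, strongly convex functions on $\mathbb R^d$. For $U\in\mathbb R^{d\times k}$ with columns $u_j$, and $\Lambda\in\mathbb R^{n\times k}$ with columns $\lambda_j$, put

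$$Z=(\nabla J_j(u_j))_{j\le k},\qquad A=U^\top Z,\qquad Q=I_k+U^\top U,\qquad\Gamma=\Lambda^\top\Lambda.$$

Let $\Xi=(\xi_1,\dots,\xi_k)$. The minimizers of $J_j$ on $\{Xu=\xi_j\}$, together with their Lagrange multipliers, form the almost surely unique solution of

$$XU=\Xi,\qquad X^\top\Lambda=Z.\tag{5}$$

At this solution, $A=\Xi^\top\Lambda$. For positive definite matrices, write $B\approx B_0$ if $e^{-n^{-6}}B_0\preceq B\preceq e^{n^{-6}}B_0$.

**Lemma A.3.** *Fix positive definite $k\times k$ matrices $Q_0\preceq nI$ and $\Gamma_0$, and let $K$ be the positive definite solution of $KQ_0K=n\Gamma_0$. Let $\nu$ be the law of $U$ under which $Y:=Z+UK$ has i.i.d. $N(0,\Gamma_0)$ rows. Then, for every Borel set $S$, the solution of (5) satisfies*

$$\Pr\big(U\in S,\ Q\approx Q_0,\ \Gamma\approx\Gamma_0,\ \|[X,\Xi]\|_F^2\le n^6\big)\le n^C\int_Se^{-\frac12\|(A-K)\Gamma_0^{-1/2}\|_F^2}\,d\nu .$$

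*The constant $C$ is absolute. In particular, it does not depend on the $J_j$.*

*Proof.* The map $U\mapsto Y$ is the gradient of a smooth, strongly convex function. It is therefore a diffeomorphism, with Jacobian $\det(H+K\otimes I_d)$, where $H_j=\nabla^2J_j(u_j)$. So $\nu$ is well defined.

Put $\mathcal E=\operatorname{tr}\Gamma^{-1}(Z^\top Z+A^\top A)$. At the solution of (5),

$$\mathcal E=\|[X,\Xi]^\top\Lambda\Gamma^{-1/2}\|_F^2\le\|[X,\Xi]\|_F^2.$$

We apply the Kac–Rice formula to the field $(XU-\Xi,\ X^\top\Lambda-Z)$ on $\{\operatorname{rank}\Lambda=k\}$, and count its zeros in

$$\{U\in S,\ Q\approx Q_0,\ \Gamma\approx\Gamma_0,\ \mathcal E\le n^6\}.$$

The absolute Jacobian of the field is $\prod_j\det(H_j)D_j(X)$, where $D_j(X)=\det(XH_j^{-1}X^\top)$. It is positive whenever $X$ has full rank.

*The density.* The rows of $XU-\Xi$ are i.i.d. $N(0,Q)$. Given $XU=\Xi$, the rows of $X$ are i.i.d. $N(0,(I+UU^\top)^{-1})$. Hence the field is nondegenerate, and its density at zero is

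$$(2\pi)^{-(n+d)k/2}(\det Q)^{-(n-k)/2}(\det\Gamma)^{-d/2}e^{-\mathcal E/2}.$$

On our set, replacing $(Q,\Gamma)$ by $(Q_0,\Gamma_0)$ in this expression, including inside $\mathcal E$, changes it by a bounded factor. Direct expansion gives

$$Z^\top Z+A^\top A=Y^\top Y+(A-K)^\top(A-K)-KQK,$$

and $\operatorname{tr}\Gamma_0^{-1}KQK\le nk+1$. Let $\psi$ be the density of a $d\times k$ matrix with i.i.d. $N(0,\Gamma_0)$ rows. The density at zero is then at most

$$n^C(e/2\pi)^{nk/2}(\det Q_0)^{-n/2}\,\psi(Y)\,e^{-\frac12\|(A-K)\Gamma_0^{-1/2}\|_F^2}.\tag{6}$$

*The Jacobian.* Condition on both equations in (5). Rotate $\mathbb R^n$ so that the columns of $\Lambda\Gamma^{-1/2}$ become the first $k$ basis vectors; this leaves $D_j$ unchanged. The first $k$ rows of $X$ are now the columns of $Z\Gamma^{-1/2}$, and their squared lengths are at most $\mathcal E\le n^6$. The other rows are independent centered Gaussians with covariance at most $I$.

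As a function of any single row, $D_j$ is a nonnegative quadratic form. By Jensen's inequality, raising the covariance of a row to $I$ can only increase $\mathbb ED_j^2$. Moreover, the value of such a form at a fixed row $b$ is at most $|b|^2$ times its standard Gaussian mean. So the conditional $L_2$ norm of $D_j$ is at most $n^{6k}$ times its $L_2$ norm for a standard Gaussian matrix.

For a standard Gaussian $n\times n$ matrix $W$, we have $\mathbb E(\det W)^4=n!\,(n+2)!/2$. The Cauchy–Binet formula in an eigenbasis of $H_j$, followed by Minkowski's inequality, therefore bounds the latter $L_2$ norm by $(n+1)!\,e_n(H_j^{-1})$. Also, $\det(H_j)e_n(H_j^{-1})=e_{d-n}(H_j)$. By Cauchy–Schwarz and Lemma A.2, the conditional expectation of the absolute Jacobian is at most

$$n^C(n!)^k(\det K)^{-n}\det(H+K\otimes I_d).\tag{7}$$

*Integration.* Neither (6) nor (7) depends on $\Lambda$. On $\{\Lambda:\Gamma\approx\Gamma_0\}$, the probability density of a matrix with i.i.d. $N(0,\Gamma_0/n)$ rows is at least $c(n/2\pi e)^{nk/2}(\det\Gamma_0)^{-n/2}$. Hence this set has volume at most

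$$C(2\pi e/n)^{nk/2}(\det\Gamma_0)^{n/2}.\tag{8}$$

Multiply (6), (7) and (8), and use $(\det K)^2=n^k\det\Gamma_0/\det Q_0$. The constants combine to $n^C(n!\,e^n/n^n)^k$, which is polynomial in $n$. The factor $\psi(Y)\det(H+K\otimes I_d)$ is the density of $\nu$. Integrating over $U\in S$ proves the lemma. $\square$

### A.3. Proof of Proposition A.1

In Steps I–V we assume $d\le n^4$. Step VI removes this restriction.

**Step I: Smoothing and crude bounds.** Let $h_\eta$ be the convolution of $\|\cdot\|$ with a smooth, even probability density supported in $\eta\mathcal F$. It is smooth and convex, and it satisfies $\|w\|\le h_\eta(w)\le\|w\|+\eta$ and $\|\nabla h_\eta\|_*\le1$. Put

$$J(u)=h_\eta(w^*+u)+\eta|u|^2/2.$$

By compactness and uniqueness, the minimizer of $J$ on $\{Xu=\xi_j\}$ converges almost surely to $u_j$ as $\eta\to0$. Inequality (2) is a closed condition on $(u_1,u_2)$, and $N_j$ does not depend on $\eta$. By Fatou's lemma, it suffices to prove the proposition for the smoothed minimizers, uniformly over small $\eta$.

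From now on, $u_j$ denotes the smoothed minimizer and $\lambda_j$ its multiplier. We take $\eta\le n^{-3}$ so small that $\eta\|u\|_*\le1$ whenever $|u|^2\le n$.

Inequality (2) is trivial if $\min_jN_j<10$. It is also trivial if $V\delta_n>1$, since then $r\ge1$ and $q\le V\le rV^2\delta_n\lesssim\Delta(r)$. We therefore work on the event

$$10\le N_j\le n^3,\qquad V\le1/\delta_n\le\sqrt n .$$

Almost surely $\lambda_j\ne0$, since otherwise $u_j$ would be the global minimizer of $J$. For $i\ne j$, the variable $\langle\xi_i,\lambda_j\rangle/|\lambda_j|$ is standard Gaussian. Discarding probability $C/n$, we may also assume

$$\|[X,\Xi]\|_F^2\le n^6,\qquad \frac1n\le\frac{|\langle\xi_i,\lambda_j\rangle|}{|\lambda_j|}\le\sqrt{2\log n}\quad(i\ne j).\tag{9}$$

Since $\|w^*+u_j\|\ge N_j-1$, convexity gives

$$\langle\xi_j,\lambda_j\rangle=\langle\nabla J(u_j),u_j\rangle\ge J(u_j)-J(0)\ge N_j-3\ge N_j/2.\tag{10}$$

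Hence $|\lambda_j|\ge n^{-3}$. Also $\|X^\top\lambda_j\|_*\le2$, so $|\langle\xi_i,\lambda_j\rangle|\le2N_i$. With (9), this gives $|\lambda_j|\le2n^4$.

**Step II: One noise vector.** By Step I, there is a fixed list of $n^C$ pairs $(Q_0,\Gamma_0)$ such that $V_j\approx Q_0$ and $|\lambda_j|^2\approx\Gamma_0$ for one of them. Apply Lemma A.3 to each pair, with $k=1$, $K=\sqrt{n\Gamma_0/Q_0}$ and

$$S=\{|A-K|>C_1\sqrt{\Gamma_0\log n}\}.$$

For $C_1$ large, a union bound shows that, outside probability $1/n$,

$$\Big|\frac{\langle\xi_j,\lambda_j\rangle}{|\lambda_j|}-\sqrt{n/V_j}\Big|\lesssim\sqrt{\log n},\qquad j=1,2.\tag{11}$$

Let $\bar\Lambda$ have columns $\lambda_j/|\lambda_j|$. By (9) and (11), $\Xi^\top\bar\Lambda$ is within $C\sqrt{\log n}$ of a diagonal matrix with entries at least $n^{1/4}$. So the least singular value of $\bar\Lambda$ is at least $n^{-3}$. Consequently, the eigenvalues of the $2\times2$ matrix $\Gamma$ lie in $[n^{-12},n^9]$. Those of $Q$ lie in $[1,2\sqrt n]$.

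**Step III: Two noise vectors.** A grid of mesh $n^{-20}$ now gives a fixed list of $n^C$ pairs $(Q_0,\Gamma_0)$, one of which satisfies $Q\approx Q_0$ and $\Gamma\approx\Gamma_0$.

For each pair, put $c_j=(\Gamma_0)_{jj}^{1/2}$ and $J_j=J/c_j$. This leaves $U$ unchanged and divides $\lambda_j$ by $c_j$. We rescale $\Gamma_0$ accordingly, so that it has unit diagonal, and call its off-diagonal entry $\gamma$. Let $K,Y,\nu$ be as in Lemma A.3 for the rescaled problem. Define

$$\kappa_j=\sqrt{n/(Q_0)_{jj}},\qquad P_j=(\nabla J_j+\kappa_j\,\mathrm{Id})^{-1},\qquad\tau=\max_j\kappa_j^{-1}.$$

Each $P_j$ is $\tau$-Lipschitz. Under $\nu$, the columns $y_1,y_2$ of $Y$ are standard Gaussian vectors with correlation $\gamma$. Consider the five functions

$$|P_1(y_1)|,\quad|P_2(y_2)|,\quad|P_1(y_1)-P_2(y_2)|,\quad b_j(y_j):=\tfrac12|P_j(y_j)+P_j(-y_j)|\ \ (j=1,2).\tag{12}$$

By Gaussian concentration, for every fixed $a$ they are within $C(a)\tau\sqrt{\log n}$ of their $L_2(\nu)$ norms, outside a set of $\nu$-measure $n^{-a}$.

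Apply Lemma A.3 to this exceptional set and to $\{\|A-K\|_F>C_1\sqrt{\log n}\}$, using $\Gamma_0\preceq2I$. Take $a$ and $C_1$ large, and sum over the list. Outside probability $1/n$, the following two statements hold for the pair that approximates the actual solution:

- $\|A-K\|_F\lesssim\sqrt{\log n}$;
- at $Y=Z+UK$, the functions (12) are within $C\sqrt V\delta_n$ of their $L_2(\nu)$ norms.

Let $K_0=\operatorname{diag}(\kappa_1,\kappa_2)$. Since $A_{ij}=\langle\xi_i,\lambda_j\rangle/c_j$, the estimates (9) and (11) give

$$\|K-K_0\|_F\lesssim\sqrt{\log n}.\tag{13}$$

We draw two consequences. First, the columns of $n^{-1/2}Q_0^{1/2}K$ are unit vectors with inner product $\gamma$. The columns of $n^{-1/2}Q_0^{1/2}K_0$ are unit vectors with inner product $q/\sqrt{V_1V_2}+O(n^{-6})$. Hence

$$\Big|\gamma-\frac{q}{\sqrt{V_1V_2}}\Big|\lesssim\sqrt V\delta_n.\tag{14}$$

Second, let $\tilde y_j=\nabla J_j(u_j)+\kappa_ju_j$, so that $P_j(\tilde y_j)=u_j$. By (13), $|\tilde y_j-y_j|\lesssim r\sqrt{\log n}$. It follows that the five numbers

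$$|u_1|,\quad|u_2|,\quad|u_1-u_2|,\quad\beta_j:=b_j(\tilde y_j)\ \ (j=1,2)\tag{15}$$

are within $\theta:=CV\delta_n$ of the $L_2(\nu)$ norms of the corresponding functions in (12).

**Step IV: The bias of the proximal map.** We claim that

$$\beta_j^2\lesssim sN_j^{-p}.\tag{16}$$

Put $u=u_j$ and $u'=P_j(-\tilde y_j)$. Put also $m=(u+u')/2$ and $v=(u-u')/2$, so that $\beta_j=|m|$. By (10) and (11), $\alpha:=c_j\kappa_j\ge N_j/4$.

Let $J^0=h_\eta(w^*+\cdot)$. Adding the equations that define $u$ and $u'$ gives

$$\nabla J^0(u)+\nabla J^0(u')=-2(\alpha+\eta)m.$$

Since $u-m=v$ and $u'-m=-v$, convexity yields

$$J^0(v)+J^0(-v)\ge J^0(u)+J^0(u')+2\alpha|m|^2.$$

The left side is at most $\|v+w^*\|+\|v-w^*\|+2\eta$. On the right, $J^0(u)+J^0(u')$ is at least $N_j-1$, and it is also at least $2\|v\|$. The first lower bound gives $\|v\|\ge(N_j-5)/2\ge N_j/4$. The second, together with $US(p)$, gives

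$$\alpha|m|^2\le(\|v\|^p+s)^{1/p}-\|v\|+\eta\le s\|v\|^{1-p}+\eta\lesssim sN_j^{1-p}.$$

This proves (16).

**Step V: Bounding the overlap.** We may assume $q\ge0$. Under $\nu$, put $v_j=P_j(y_j)$ and $\sigma_j^2=\mathbb E_\nu|v_j|^2$. In the Hermite expansion of $\mathbb E_\nu\langle v_1,v_2\rangle$, the terms of degree $l$ carry the factor $\gamma^l$. Therefore

$$\mathbb E_\nu\langle v_1,v_2\rangle\le|\mathbb E_\nu v_1|\,|\mathbb E_\nu v_2|+|\gamma|\sigma_1\sigma_2.$$

By symmetry of $y_j$, we have $|\mathbb E_\nu v_j|\le\|b_j\|_{L_2(\nu)}$. Also $|\mathbb E_\nu v_j|\le\sigma_j$. So (15) and polarization give

$$|\mathbb E_\nu v_j|\le\min\{\beta_j,r\}+\theta,$$

$$\big|q-\mathbb E_\nu\langle v_1,v_2\rangle\big|+\big|\sigma_1\sigma_2-|u_1||u_2|\big|\lesssim r\theta+\theta^2.$$

Combining these with (14), we obtain

$$q\le\beta_1\beta_2+\frac{|u_1||u_2|}{\sqrt{V_1V_2}}\,q+C(r\theta+\theta^2).$$

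By Cauchy–Schwarz, $\sqrt{V_1V_2}\ge1+|u_1||u_2|$. Hence

$$q\le\sqrt{V_1V_2}\,\beta_1\beta_2+C(rV^2\delta_n+V^3\delta_n^2).$$

The term $V^3\delta_n^2$ is at most $8\delta_n^2$ if $r\le1$. It is at most $rV^2\delta_n$ if $r\ge1$, because $V\delta_n\le1$. With (16), this proves (2) for $d\le n^4$.

**Step VI: Removing the dimension.** Let $d>D:=n^4$, and return to the unsmoothed minimizers. Take independent standard Gaussian matrices $W\in\mathbb R^{n\times D}$, $B\in\mathbb R^{D\times d}$ and $\Xi'\in\mathbb R^{n\times2}$. Set

$$S=(WW^\top/D)^{1/2},\quad O=S^{-1}W/\sqrt D,\quad T=B/\sqrt D,\quad X=OB,\quad\Xi=S^{-1}\Xi'.$$

The rows of $O$ are orthonormal. So $X$ is standard Gaussian and independent of $(W,\Xi')$. By Pinsker's inequality, the total variation distance from $\Xi$ to a standard Gaussian matrix is at most $C\,\mathbb E\|S^2-I\|_F\le C/n$. It therefore suffices to prove the proposition for this pair $(X,\Xi)$.

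Given $B$, equip $\mathbb R^D$ with the quotient norm $\|v\|_T=\min\{\|w\|:Tw=v\}$. Lifting two vectors to preimages of minimal norm shows that it is $US(p)$ with constant $s$. Also $\|Tw^*\|_T\le1$.

Since $WT=SX$, the equations $Xu=\xi_j$ and $WTu=\xi_j'$ are equivalent. Thus the MNI for the design $W$, norm $\|\cdot\|_T$, truth $Tw^*$ and noise $\xi_j'$ has error $Tu_j$, and the value of $N_j$ is unchanged. Steps I–V, applied conditionally on $B$, prove the proposition for $Tu_1,Tu_2$.

Finally, complete $O$ to an orthogonal matrix. Then

$$\langle Tu_i,Tu_j\rangle=\frac1D\Big(\langle\xi_i,\xi_j\rangle+\sum_{l=1}^{D-n}\langle g_l,u_i\rangle\langle g_l,u_j\rangle\Big),$$

where the $g_l$ are i.i.d. standard Gaussian vectors, independent of $(W,X,\Xi')$. By the Markov and Chebyshev inequalities, with probability at least $1-C/n$,

$$|\langle Tu_i,Tu_j\rangle-\langle u_i,u_j\rangle|\le C\sqrt{V_iV_j}/n\qquad(i,j\le2).$$

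On this event, passing from $Tu_j$ to $u_j$ changes $V_j$ and $\Delta(r)$ by bounded factors. It changes $q$ by at most $CV/n\lesssim\Delta(r)$. This proves (2). $\square$

## B. Proofs of the lower bounds

### B.1. Proof of Theorem 3.2

**Step I: The model.** Let $m=n^2$ and write $w=(a,b,v_1,v_2)\in\mathbb R^2\times\mathbb R^m\times\mathbb R^m$. With probability $1/2$ each, the covariate is $(0,0,z,0)$ or $(\gamma,\gamma',0,z)$, where $\gamma,\gamma',z$ are independent standard Gaussians. Thus $\|w\|_{\mathbb P}^2=|w|^2/2$.

Let $w^*=(1/5,0,0,0)$, let $c_*$ be a small absolute constant, and put

$$\mu_1=\varrho/g,\qquad\mu_2=1/g,\qquad[v]_j=\mu_j\sqrt{m/n}\,|v|,$$

$$\theta^2=c_*\min\{1,\varepsilon\varrho g/t\},\qquad\ell(w)=a-b/\theta .$$

Define a Hilbert norm $\mathcal H$, a norm $\Phi$, and the norm $\|\cdot\|$ by

$$\mathcal H(w)^2=a^2+\ell(w)^2+[v_1]_1^2+[v_2]_2^2,$$

$$\Phi(w)=\max\{\mathcal H(w),(1+\varepsilon)[v_1]_1\}+\varepsilon|\ell(w)|,\qquad\|w\|^2=\Phi(w)^2+t\mathcal H(w)^2 .$$

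We have $\mathcal H\le\Phi\le(1+2\varepsilon)\mathcal H$. So $\|\cdot\|$ is within a factor $1+2\varepsilon$ of $\sqrt{1+t}\,\mathcal H$, and $\|\cdot\|^2\le10\mathcal H^2$. Convexity of $\Phi^2$ and the parallelogram law for $\mathcal H$ give $UC(2)$ with constant $t/10$. Also $1\gtrsim\|w^*\|\gtrsim1$, with $\|w^*\|^2\le4/5$.

**Step II: Verifying the assumptions.** Condition (A1) follows from the Gaussian tail bound, and (A3) from the Paley–Zygmund inequality.

Split the sample into two groups according to the mixture component. For group $j$, let $n_j$ be its size, $Z_j$ the matrix of its vectors $z$, and $\xi^{(j)}$ its noise. Let $\boldsymbol\gamma,\boldsymbol\gamma'$ be the two scalar feature columns of group 2.

Let $\Omega_0$ be the event that $n_1,n_2\ge n/3$, that $|\boldsymbol\gamma|\asymp|\boldsymbol\gamma'|\asymp\sqrt n$, and that all singular values of $Z_1,Z_2$ lie in $[\sqrt m/2,2\sqrt m]$. It has probability at least $1-Ce^{-cn}$. On $\Omega_0$,

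$$\mu_1|\xi^{(1)}|/\sqrt n\lesssim N(\xi)\lesssim\mu_1|\xi|/\sqrt n .\tag{17}$$

The lower bound comes from the constraint $Z_1v_1=\xi^{(1)}$. The upper bound uses $a=b=0$ and $v_j=Z_j^+\xi^{(j)}$, where $Z_j^+$ is the pseudoinverse. The same interpolator, with $\mathbb E[|Z_j^+\xi^{(j)}|^2\mid n_j]=n_j/(m-n_j-1)$, gives $M\lesssim\mu_1$. So $M\asymp\mu_1$, and $M(\mathcal F_n)\asymp\mu_1$ on $\Omega_0$.

On $\Omega_0$ we also have $|Xw|\lesssim\sqrt n\,\mathcal H(w)$ for all $w$, and $|Xw^*|\gtrsim\sqrt n$. Hence $c\le N(Xw^*)\le1$. Since $\mu_1\ge\varrho^2\ge C_0^2$, condition (A2) follows from (17).

The dual norm of $\zeta=(\zeta_a,\zeta_b,\zeta_1,\zeta_2)$ is comparable to

$$|\zeta_a+\theta\zeta_b|+\theta|\zeta_b|+\sqrt{n/m}\,\big(|\zeta_1|/\mu_1+|\zeta_2|/\mu_2\big).$$

Take $\zeta=X^\top y/n$, where $y$ is either $\xi$ or the all-ones vector. The first two terms have $L_2$ norm $O(n^{-1/2})$, and they are $O(\delta_n)$ with probability $1-n^{-3}$. For $y=\xi$, the $L_2$ bound also holds conditionally on any $X\in\Omega_0$. The last term has $L_2$ norm $O(g)$. On $\Omega_0$ it is comparable to $n^{-1/2}\sum_j|y^{(j)}|/\mu_j$. Since $g\ge\delta_n$, we obtain $\mathcal G\asymp g$, $R\asymp\varrho$ and the rest of (A4).

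**Step III: A competitor.** Fix $X\in\Omega_0$. On $\mathbb R^{n_2}$, consider the Hilbert norm

$$|y|_\circ=\sqrt{m/n}\,|Z_2^+y|\asymp|y|/\sqrt n.$$

Let $\Pi$ be the projection onto $\operatorname{span}(\boldsymbol\gamma,\boldsymbol\gamma')$ that is orthogonal for this norm, and let $\rho=|\xi^{(2)}-\Pi\xi^{(2)}|_\circ$. The quantity $|\Pi\xi^{(2)}|_\circ^2$ is a sum of at most two squared Gaussians, each of variance $O(1/n)$. So, with probability at least $1-n^{-4}$ over the noise,

$$|\xi^{(1)}|\asymp|\xi^{(2)}|\asymp\sqrt n,\qquad|\Pi\xi^{(2)}|_\circ\lesssim\delta_n,\qquad\rho\asymp1 .\tag{18}$$

Assume (18) and write $\widehat w=(a,b,v_1,v_2)$. The interpolation constraints give $[v_1]_1\gtrsim\mu_1$ and $[v_2]_2\ge\mu_2\rho$. Consider

$$w'=(1/5,\ \theta/5,\ v_1,\ v_2'),\qquad v_2'=Z_2^+(\xi^{(2)}-\theta\boldsymbol\gamma'/5).$$

This vector interpolates the data and has $\ell(w')=0$. By Pythagoras' theorem,

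$$[v_2']_2^2\le\mu_2^2\big(\rho^2+C\theta^2+C\delta_n^2\big).\tag{19}$$

In particular, $\mathcal H(w')^2\le[v_1]_1^2+C\mu_2^2$. Since $\varepsilon\mu_1^2\ge C_0^2\mu_2^2$, for large $C_0$ the maximum in $\Phi(w')$ is attained by its second entry. Thus

$$\Phi(w')=(1+\varepsilon)[v_1]_1,\qquad\Phi(\widehat w)\ge\Phi(w')+\varepsilon|\ell(\widehat w)|.$$

Now use $\|\widehat w\|\le\|w'\|$, together with (19) and $\mu_2\delta_n\le1$:

$$\varepsilon\mu_1|\ell(\widehat w)|\lesssim t\big(\mathcal H(w')^2-\mathcal H(\widehat w)^2\big)\lesssim t(1+\mu_2^2\theta^2).$$

Therefore, for $C_0$ large and $c_*$ small,

$$|\ell(\widehat w)|\le C\Big(\frac{g}{\varepsilon\varrho}+\frac{t\theta^2}{\varepsilon\varrho g}\Big)\le C(C_0^{-2}+c_*)\le\frac1{20}.$$

**Step IV: Averaging over the noise.** We always have $|\ell(\widehat w)|\le\|\widehat w\|\le1+N(\xi)$. By (17) and $\mu_1\le g^{-2}\le n$, the complement of (18) contributes $O(1/n)$ to $\mathbb E_\xi|\ell(\widehat w)|$. So $|\ell(\mathbb E_\xi\widehat w)|\le1/10$, whereas $\ell(w^*)=1/5$.

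Since $|\ell(w)|\le2\|w\|_{\mathbb P}/\theta$, it follows that

$$\|\mathbb E_\xi\widehat w-w^*\|_{\mathbb P}\ge\theta/20\quad\text{on }\Omega_0 .$$

Any event of probability at least $1/2$ meets $\Omega_0$ in probability at least $1/3$. The theorem follows. $\square$

### B.2. Proof of Proposition 3.3

In the construction above, delete $v_1$ and place every sample in group 2. The covariates are now standard Gaussian. Take $\theta^2=c_*g$ and

$$\|w\|=|a|/8+|\ell(w)|+[v_2]_2 .$$

This norm is comparable to $\mathcal H$, and $\|w^*\|\le1$. The dual norm computation of Step II gives $\mathcal G\asymp g$. Moreover, $\mu_2\rho\le N(\xi)\le\mu_2|\xi|_\circ$, so $M\asymp1/g$ and $R\asymp1$.

On the event (18), comparison with the same competitor and (19) give

$$|\ell(\widehat w)|\le\frac1{40}+\mu_2\Big(\sqrt{\rho^2+C\theta^2+C\delta_n^2}-\rho\Big)\le\frac1{40}+C(c_*+g)\le\frac1{20}.$$

Step IV now yields $T_1^\Omega\gtrsim\theta^2\asymp\mathcal G$. $\square$
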